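# SEQUENTIAL TESTING UNDER DRIFTING HETEROGENEITY WITH KNOWN AND UNKNOWN REFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential testing when the null is a mixture of $K$ reference distributions whose proportions may change at every observation in response to the past. We determine how much this drift can cost, over all classes of alternatives. Suppose that $n$ observations suffice when the proportions are constant. If the references are known, we convert any such test into a betting strategy with expected stopping time $O\{n\log(1/\alpha)+n^2\log(1+\sqrt K/n)\}$. This order is optimal for convex nulls spanned by $K$ distributions. In particular, drift costs a factor $\sqrt K$ for mixtures of $K\le n^2$ references. If the references are unknown, as in two-sample testing, the square-root law fails. We construct a problem with a single alternative in which every valid test needs order $nK$ observations, and show that a shuffling procedure attains this order, up to a factor $\log n$, in every problem. The linear cost arises only when the references are unknown and the proportions react to the data.

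## 1 INTRODUCTION

A monitored population is often made up of subpopulations whose shares vary. A useful sequential test should ignore this variation and react to changes in the subpopulations themselves. Anonymous (2026) formalizes the task as testing whether an i.i.d. stream comes from the convex hull of $K$ references, and proposes a kernel betting procedure, SeqGoF. That paper bounds the stopping time in terms of a kernel distance, and leaves the two-sample problem open.

In applications, the shares change during monitoring, and they often respond to earlier data. An operator replaces hardware after reading its telemetry, and a platform redirects traffic after observing its users. A test calibrated for an unknown but constant mixture has no guarantee under such feedback. A strategy that places a valid bet on each observation, such as SeqGoF, remains valid. This raises two questions. Can betting match an arbitrary fixed-sample test, whatever alternatives that test targets? And what happens when the references are unknown, so that bets cannot be calibrated against them?

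We answer both by treating the fixed-sample test as a black box. For known references, our procedure SeqLift runs the test on consecutive blocks and turns each block into single-observation bets. Each bet needs a correction to be valid for all proportions. We choose the working proportions so that these corrections telescope, and their total cost stays bounded however long the stream runs. For unknown references, we show that no conversion can be as efficient.

The table gives the worst-case expected stopping time, at a fixed level and for $K\log K\lesssim n$.

| | Known references | Unknown references |
|---|---|---|
| Constant proportions | $\Theta(n)$ | $\Theta(n)$ |
| Drifting proportions | $\Theta(n\sqrt K)$ | between $nK$ and $nK\log n$ |

**Related work.** For convex nulls and convex alternatives, an adaptive choice of distribution does not change the Stein exponent (Brandão et al., 2020). Optimal bets against a given alternative come from the reverse information projection (Grünwald et al., 2024; Larsson et al., 2025). Zhang et al. (2011) use this projection to test a drifting polytope null in Bell experiments. For general i.i.d. nulls, betting on blocks attains the optimal growth rate (Ram & Ramdas, 2026), while single-observation bets can be powerless (Ramdas et al., 2022). These results do not determine the finite-sample cost of drift against a nonconvex class of alternatives.

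The closest general reduction is due to Blanc & Valiant (2024). It replaces oblivious by adaptive corruption of a sample from a finite set $\mathcal X$, using $O(n^4\log^2|\mathcal X|)$ observations. Canonne et al. (2023) separate these corruption models for mean testing. Our adversary controls mixing proportions, and our bounds do not depend on $\mathcal X$. The scales $n\sqrt K$ and $n^2\log K$ also occur in the finite de Finetti bounds of Stam (1978) and Brandão & Harrow (2013).

We borrow several tools. Taking conditional expectations of a fixed-sample test is studied by Koning & van Meer (2025). Our initial proportions are the universal portfolio of Cover (1991), analyzed with the contraction argument of Blum & Kalai (1999). Theorem 4 adapts the symmetrization argument of Ahlswede (1986) and Christandl et al. (2009). Theorem 5 hides information in random polynomials, as in Shamir (1979).

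**Main contributions.** First, we convert any fixed-sample test of a mixture null into a test supermartingale, with a bounded loss of expected log wealth (Theorems 1 and 2). Second, we prove that the resulting stopping time is optimal in $n$, $K$ and $\alpha$ jointly (Theorem 3). Third, we give a conversion for unknown references, which covers two streams with different drifting proportions (Theorem 4). Finally, we prove that unknown references raise the cost of drift from $\sqrt K$ to $K$, for every sequential procedure (Theorem 5).

## 2 PROBLEM FORMULATION

Let $F_1,\dots,F_K$ be distributions on a measurable space $\mathcal X$, let $\Delta_K$ be the probability simplex, and set

$$\mathcal P_0=\Big\{P_w:=\sum_{k=1}^K w_kF_k:\ w\in W\Big\}.$$

The mixture null is $W=\Delta_K$. We also allow any compact convex $W$ with $\Delta_K\subseteq W\subseteq\{w:\sum_kw_k=1\}$ such that every $P_w$ is a probability measure. This covers every closed convex null whose linear span has dimension $K$.

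A *drift* is a sequence of measurable rules $w_t=w_t(Y_1,\dots,Y_{t-1})\in W$. Under it, $Y_t$ has conditional law $P_{w_t}$ given $\mathcal F_{t-1}=\sigma(Y_1,\dots,Y_{t-1})$. A possibly randomized stopping time $\tau$ is *drift-valid at level $\alpha$* if $\mathbb P(\tau<\infty)\le\alpha$ under every drift.

A *batch test* is a measurable $\varphi:\mathcal X^n\to[0,1]$ with $\mathbb E_{P_w^n}\varphi\le1/4$ for all $w\in W$. It detects the alternatives

$$\mathcal A(\varphi):=\{P:\ \mathbb E_{P^n}\varphi\ge3/4\}.$$

We measure the cost of drift by

$$T_{\rm known}(n,K,\alpha):=\sup_{\mathcal X,\mathcal P_0,\varphi}\ \inf_{\tau}\ \sup_{P\in\mathcal A(\varphi)}\mathbb E_P\tau .$$

Here $\mathcal P_0$ has at most $K$ references, $\tau$ is drift-valid at level $\alpha$, and the data are i.i.d. under $P$.

When the references are *unknown*, the tuple $F=(F_1,\dots,F_K)$ is only known to belong to a family $\mathfrak F$, and $W=\Delta_K$. Both $\varphi$ and $\tau$ must then be valid for every $F\in\mathfrak F$. Taking the outer supremum over all such families defines $T_{\rm unknown}(n,K,\alpha)$.

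Every batch test gives an e-variable

$$\mathcal E:=(1+8\varphi)/3\in[1/3,3],\qquad \mathbb E_{P_w^n}\mathcal E\le1. \tag{1}$$

By concavity, $\log\mathcal E\ge(2\varphi-1)\log3$. Hence $\mathbb E_{P^n}\log\mathcal E\ge\frac12\log3>0.54$ on $\mathcal A(\varphi)$. If the proportions are constant, we can multiply copies of $\mathcal E$ over consecutive blocks, and Wald's identity gives an expected stopping time of at most $2n\log(3/\alpha)$. Any larger order is due to drift.

## 3 SEQLIFT: FROM FIXED-SAMPLE TESTS TO BETS

### 3.1 THE BETTING CONSTRUCTION

Let $\bar w=(1/K,\dots,1/K)$ and $\mu=P_{\bar w}$, and write $p_w=\sum_kw_k\,dF_k/d\mu$. After changing the densities on a null set, $p_{\bar w}\equiv1$ and $p_w\ge0$ everywhere for all $w\in W$. The functions $p_w$ are uniformly bounded. They are strictly positive when $w$ lies in the relative interior $W^\circ$.

Let $\mathcal E:\mathcal X^n\to(0,\infty)$ satisfy $\sup_w\mathbb E_{P_w^n}\mathcal E\le1$ and $R:=\sup\mathcal E/\inf\mathcal E<\infty$. We set aside the first $s$ observations and divide the rest into blocks of length $n$. Block $i$ has base weights $w^{(i)}\in W^\circ$, chosen before it starts.

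**Predictable score.** In a block with base weights $w$, define

$$D_j(y_1,\dots,y_j):=\int\mathcal E(y_1,\dots,y_j,x_{j+1},\dots,x_n)\,dP_w^{\,n-j}(x_{j+1},\dots,x_n).$$

If $t$ is the $j$th time in the block, and $y_1,\dots,y_{j-1}$ are the earlier observations in that block, set

$$h_t(x):=\frac{D_j(y_1,\dots,y_{j-1},x)}{D_{j-1}(y_1,\dots,y_{j-1})}. \tag{2}$$

Then $0<h_t\le R$ and $\mathbb E_{P_w}h_t=1$. The scores in a block multiply to $\mathcal E/D_0\ge\mathcal E$.

**Null calibration.** The score is a fair bet only under $P_w$. A convex program over the weights makes it valid for the whole null.

**Lemma 1.** *Let $w\in W^\circ$, and let $h$ be positive and bounded with $\mathbb E_{P_w}h=1$. Choose*

$$v\in\operatorname*{arg\,min}_{z\in W}\int\frac{h\,p_w^2}{p_w+p_z}\,d\mu,\qquad u:=\frac{w+v}2. \tag{3}$$

*Then $b:=h\,(p_w/p_u)^2$ satisfies $b\le4h$ and $\sup_{z\in W}\mathbb E_{P_z}b\le1$.*

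**Choice of base weights.** The base weights of each block are the average of the vectors $u$ from the preceding block. For the first block, let $\pi$ be the uniform distribution on $W$ and set

$$w^{(1)}:=\frac{\int w\prod_{t\le s}p_w(Y_t)\,\pi(dw)}{\int\prod_{t\le s}p_w(Y_t)\,\pi(dw)}\in W^\circ. \tag{4}$$

**Lemma 2.** *If $Y_1,\dots,Y_{s+1}$ are i.i.d. from any distribution, then for every $z\in W$,*

$$\mathbb E\,\frac{p_z(Y_{s+1})}{p_{w^{(1)}}(Y_{s+1})}\le1+\frac{K-1}{s+1}.$$

**Algorithm 1** SeqLift

**Require:** $F_1,\dots,F_K$, $W$, $\mathcal E$, $s$ and $\alpha\in(0,1)$.

1. Observe $Y_1,\dots,Y_s$, set $M_0=\dots=M_s=1$, and compute $w^{(1)}$ by equation 4.
2. For $i=1,2,\dots$:
   - For each time $t$ in block $i$, compute $h_t$ and $u_t$ from equations 2 and 3 with $w=w^{(i)}$. Observe $Y_t$ and set
   $$M_t\leftarrow M_{t-1}\,h_t(Y_t)\,\{p_{w^{(i)}}(Y_t)/p_{u_t}(Y_t)\}^2.$$
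   If $M_t\ge1/\alpha$, reject and stop with $\tau_\alpha=t$.
   - Set $w^{(i+1)}\leftarrow n^{-1}\sum_{t\in\text{block }i}u_t$.

**Remark 1.** For $\mathcal E$ as in equation 1, the integral defining $D_j$ can be replaced by an average over $200n$ freshly simulated completions of the block, with the score normalized to have $P_w$-mean one. Only integrals over a single observation then remain. Theorem 1 and equation 6 below hold unchanged; see Appendix A.4.

### 3.2 THEORETICAL GUARANTEES

**Theorem 1.** *Under every drift, $(M_t)$ is a nonnegative supermartingale. Hence $\tau_\alpha$ is drift-valid at level $\alpha$.*

We next compare the wealth with that of the batch e-variable. Define

$$\Psi(n,K):=n^2\log\big(1+\sqrt K/n\big)\le n\sqrt K.$$

**Theorem 2.** *Let the data be i.i.d. from any $P$ with $\gamma:=\mathbb E_{P^n}\log\mathcal E>0$. For every bounded stopping time $\sigma\ge s$,*

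$$\mathbb E_P\log M_\sigma\ge\frac\gamma n\,\mathbb E_P(\sigma-s)-\log R-2n\log\Big(1+\frac{K-1}{s+1}\Big). \tag{5}$$

*Consequently, with $\mathcal E$ as in equation 1 and $s=\lfloor\Psi(n,K)\rfloor$,*

$$\sup_{P\in\mathcal A(\varphi)}\mathbb E_P\tau_\alpha\le9\,\Psi(n,K)+2n\log(324/\alpha). \tag{6}$$

The right sample size need not be known. Given batch tests $\varphi_j$ on $2^j$ observations, $j\ge0$, mix their wealth processes with weights $1/\{(j+1)(j+2)\}$. By equation 6, the resulting supermartingale satisfies

$$\mathbb E_P\tau_\alpha\le2^j\Big\{9\sqrt K+2\log\frac{324(j+1)(j+2)}\alpha\Big\}\qquad\text{for all }j\text{ and }P\in\mathcal A(\varphi_j).$$

For fixed $K$, betting therefore attains the fixed-sample minimax sample complexity of every class of alternatives, up to a constant. Adapting to the sample size costs at most an iterated logarithm.

**Theorem 3 (Cost of drift with known references).** *There are universal constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $K\ge1$ and $\alpha\le1/2$,*

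$$c\{\Psi(n,K)+n\log(1/\alpha)\}\le T_{\rm known}(n,K,\alpha)\le C\{\Psi(n,K)+n\log(1/\alpha)\}.$$

*The lower bound is attained on finite sample spaces. For $K\le16n^2$ it is attained with $W$ a simplex.*

The lower bound applies to every single-observation betting strategy, even one designed only for constant proportions. Indeed, on a finite space, every history reachable under a drift has positive probability under each $w\in W^\circ$. The one-step supermartingale inequality at that history thus holds on $W^\circ$, and by continuity on $W$.

## 4 UNKNOWN REFERENCES

For the upper bound we allow $L$ streams. Stream $l$ has $K_l$ references, $K:=\sum_lK_l$, and the array of all references belongs to an arbitrary family $\mathfrak F$. Each stream has its own weights, which may depend on the past of all streams. Given that past, the next $L$ observations are independent.

In the two-sample problem, two streams share the same references. Labelled reference data are further streams with $K_l=1$, and any structural assumption can be placed in $\mathfrak F$. A batch test now takes $n$ observations from each stream, and has mean at most $1/4$ for all references in $\mathfrak F$ and all constant weights. Under an alternative, the streams are independent and i.i.d.

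At time $mn$, shuffle each stream independently, cut the result into $m$ blocks, and let $Z_m$ be the average of $\varphi$ over the blocks. Define

$$m_0:=\big\lceil16\{K\log(32Ln)+\log(17/\alpha)\}\big\rceil,\qquad \tau:=n\inf\{m\ge m_0:Z_m\ge1/2\}.$$

**Theorem 4.** *The stopping time $\tau$ is drift-valid at level $\alpha$ for every member of $\mathfrak F$. For every alternative detected by $\varphi$, $\mathbb E\tau\le n(m_0+1)$.*

In view of Theorem 3, one might expect a better procedure to replace $K$ by $\sqrt K$. This is impossible, already for one stream.

**Theorem 5 (Cost of drift with unknown references).** *There are universal constants $c,C,C_0>0$ such that, for all $K\ge1$, $n\ge C_0K\log(2K)$ and $\alpha\le1/2$,*

$$c\,n\{K+\log(1/\alpha)\}\le T_{\rm unknown}(n,K,\alpha)\le C\,n\{K\log n+\log(1/\alpha)\}.$$

*The lower bound holds on a finite sample space, against a single alternative known to the tester.*

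In the construction, some references look like noise until the stream produces a rare observation, a *key*, that identifies them. A drift can wait to see which key appears and then use a reference whose key did not. A constant mixture cannot do so. If it imitates the frequencies of the alternative, it either repeats a key or produces a key together with the reference it identifies. The batch test needs only a constant number of keys to notice this, while the drift remains hidden for order $K$ keys.

**Remark 2.** Feedback is necessary for Theorem 5. Suppose the weights of a single stream vary but are fixed in advance. Condition on the latent labels of $N=\lceil8n\sqrt K\rceil$ observations, and subsample $n$ of them. Stam (1978) bounds the relative entropy between sampling these labels without and with replacement by

$$\frac{(K-1)n(n-1)}{2(N-1)(N-n+1)}\le\frac1{98}.$$

By Pinsker's inequality, $\varphi$ has mean at most $3/8$ on the subsample. Repetition over independent blocks gives expected stopping time $O\{n\sqrt K\log(1/\alpha)\}$, without knowledge of the references.

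## 5 DISCUSSION

With a fixed number of known references, betting on one observation at a time loses only a constant factor against any fixed-sample test. With many references, the worst-case factor is $\sqrt K$ when they are known and essentially $K$ when they are not. Particular problems can be easier than this worst case, and our power guarantees concern i.i.d. alternatives. Two logarithmic questions remain open. We do not know whether the factor $\log n$ in Theorem 5 is necessary. We also do not settle the logarithmic factor in Theorem 3 when $K\gg n^2$ and $W$ is required to be a simplex.

## A PROOFS

### A.1 PROOF OF LEMMA 1

The objective in equation 3 is continuous on the compact set $W$, so a minimizer exists. Fix $z\in W$. The derivative of the objective along $v+\epsilon(z-v)$ at $\epsilon=0+$ is nonnegative. The derivative of the integrand is bounded by $h|p_z-p_v|$, so we may differentiate under the integral:

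$$\int\frac{h\,p_w^2}{(p_w+p_v)^2}(p_z-p_v)\,d\mu\le0.$$

Since $b=4hp_w^2/(p_w+p_v)^2\le4h$, it follows that

$$\mathbb E_{P_z}b\le\mathbb E_{P_v}b=\int h\,p_w\,\frac{4p_wp_v}{(p_w+p_v)^2}\,d\mu\le\int h\,p_w\,d\mu=1.\qquad\square$$

### A.2 PROOF OF LEMMA 2

Let $\Lambda(w)=\prod_{t\le s+1}p_w(Y_t)$. The map $w\mapsto(1-\epsilon)w+\epsilon z$ sends $W$ into itself and multiplies volume by $(1-\epsilon)^{K-1}$. Therefore

$$\int\Lambda\big((1-\epsilon)w+\epsilon z\big)\,\pi(dw)\le(1-\epsilon)^{-(K-1)}\int\Lambda\,d\pi .$$

The left side is a polynomial in $\epsilon$, and equality holds at $\epsilon=0$. Differentiating there gives

$$\sum_{t=1}^{s+1}\frac{\int\Lambda(w)\,p_z(Y_t)/p_w(Y_t)\,\pi(dw)}{\int\Lambda\,d\pi}\le(s+1)+(K-1).$$

The terms of the sum are identically distributed. Since $p_w$ is linear in $w$, the last term equals $p_z(Y_{s+1})/p_{w^{(1)}}(Y_{s+1})$. Take expectations and divide by $s+1$. □

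### A.3 PROOF OF THEOREM 1

The midpoint of a point of $W^\circ$ and a point of $W$ lies in $W^\circ$. By induction, all $u_t$ and $w^{(i)}$ lie in $W^\circ$. The objective in equation 3 is measurable in the past and continuous in $z$, so the measurable maximum theorem provides an $\mathcal F_{t-1}$-measurable minimizer. Lemma 1 with $z=w_t$ gives $\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}$. Ville's inequality completes the proof. □

### A.4 PROOF OF THEOREM 2

Let $i(t)$ be the block containing $t$. Let $I=\lceil(\sigma-s)/n\rceil$ be the number of blocks started by time $\sigma$. Then

$$\log M_\sigma=\sum_{s<t\le\sigma}\log h_t(Y_t)-2\sum_{s<t\le\sigma}\log\frac{p_{u_t}(Y_t)}{p_{w^{(i(t))}}(Y_t)}. \tag{7}$$

**Step 1: The scores.** Let $\mathcal E_i$ be the value of $\mathcal E$ on the whole of block $i$. A completed block contributes $\log(\mathcal E_i/D_0)\ge\log\mathcal E_i$ to the first sum. An unfinished block contributes $\log(D_j/D_0)\ge\log\mathcal E_i-\log R$. The event $\{I\ge i\}$ is determined before block $i$ begins, so it is independent of $\mathcal E_i$. The first sum in equation 7 thus has expectation at least

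$$\gamma\,\mathbb EI-\log R\ge\frac\gamma n\,\mathbb E(\sigma-s)-\log R.$$

**Step 2: The corrections telescope.** Define the concave function $\Phi(w)=\mathbb E_P\log p_w(Y)$, and let $\Phi^*=\sup_W\Phi\in[0,\infty)$. Lemma 2 and Jensen's inequality give

$$\Phi^*-\mathbb E\Phi(w^{(1)})\le\log\Big(1+\frac{K-1}{s+1}\Big). \tag{8}$$

All densities are uniformly bounded above, and those used in block $i$ are at least $2^{-i}p_{w^{(1)}}$. By equation 8, every term of the second sum in equation 7 is therefore integrable. Because the weights are predictable, that sum has the same expectation as

$$\sum_{s<t\le\sigma}\{\Phi(u_t)-\Phi(w^{(i(t))})\}.$$

By concavity and the definition of $w^{(i+1)}$, a block $i<I$ contributes at most $n\{\Phi(w^{(i+1)})-\Phi(w^{(i)})\}$. Block $I$ contributes at most $n\{\Phi^*-\Phi(w^{(I)})\}$. The total is at most $n\{\Phi^*-\Phi(w^{(1)})\}$. Combining this with equation 8 and Step 1 proves equation 5.

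**Step 3: The stopping time.** For equation 1 we have $R\le9$ and $\gamma>1/2$. Each betting factor is at most $36$, so $M_{\tau_\alpha\wedge t}\le36/\alpha$. Apply equation 5 to $\tau_\alpha\wedge t$ and let $t\to\infty$:

$$\mathbb E_P\tau_\alpha\le s+2n\log\frac{324}\alpha+4n^2\log\Big(1+\frac{K-1}{s+1}\Big).$$

Put $x=\sqrt K/n$. Since $s+1\ge\Psi$ and $\log(1+x)\ge x/(1+x)$,

$$1+\frac{K-1}{s+1}\le1+\frac{x^2}{\log(1+x)}\le(1+x)^2.$$

The last term in the bound on $\mathbb E_P\tau_\alpha$ is therefore at most $8\Psi$. This proves equation 6.

**Step 4: Simulated scores.** For Remark 1, let $\widehat D(x)\in[1/3,3]$ be the average over $J$ fresh completions, and set $\widehat h_t=\widehat D/\mathbb E_{P_w}\widehat D$. Lemma 1 and Step 2 apply conditionally on the completions, and $\widehat h_t\le9$.

The estimate $\widehat D(x)$ is unbiased, with variance at most $16/(9J)$. The second derivative of $\log$ is at least $-9$ on $[1/3,3]$. Taylor's theorem for the numerator and Jensen's inequality for the denominator give

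$$\mathbb E[\log\widehat h_t(x)\mid\text{past}]\ge\log h_t(x)-8/J.$$

With $J=200n$, Step 1 holds with $\gamma-0.04>1/2$ in place of $\gamma$, and Step 3 is unchanged. □

### A.5 PROOF OF THEOREM 3

The upper bound follows from Theorems 1 and 2. Since $T_{\rm known}$ is a supremum over problems, we may prove the two terms of the lower bound separately.

**Step 1: Dependence on the level.** For $n\ge64$, take the single reference $\mathrm{Bern}(1/2)$ and $P=\mathrm{Bern}(1/2+2/\sqrt n)$. By Chebyshev's inequality, thresholding the sample mean at $1/2+1/\sqrt n$ is a batch test that detects $P$. The relative entropy of $P$ from the reference is at most $16/n$. Wald's lower bound gives

$$\mathbb E_P\tau\ge n\log(1/\alpha)/16. \tag{9}$$

This also proves the theorem for $K\le5$, where $\Psi\le\sqrt5\,n$.

**Step 2: The construction.** Let $c_1=2002$. Take integers $d,r\ge1$ with $\theta:=c_1\sqrt d/n\le1$. Equip $\mathbb F_2^{2r}$ with a nondegenerate alternating bilinear form $\omega$. A subspace $V$ is *Lagrangian* if $V=V^\perp$. It then has dimension $r$.

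On $([d]\times\mathbb F_2^{2r})\cup\{\star\}$, consider the references

$$A_{j,S}=\delta_j\otimes\mathrm{Unif}(S),\qquad B_x=\tfrac12\delta_x+\tfrac12\delta_\star,\qquad\delta_\star .$$

Here $j\in[d]$ is called a bin, $S$ is a subspace of dimension at least $r+1$, and $x\in[d]\times\mathbb F_2^{2r}$. The alternatives are

$$P_V=\frac13\delta_\star+\frac2{3d}\sum_{j=1}^d\delta_j\otimes\mathrm{Unif}(V_j),\qquad V_1,\dots,V_d\text{ Lagrangian}.$$

Finally, add a blank symbol $\circ$ and replace each of these distributions $G$ by $\theta G+(1-\theta)\delta_\circ$. The null is the convex hull of the references. Its span has dimension at most $d4^r+1$. When $r=1$, it has $5d+1$ references.

**Step 3: A batch test.** Two observations $(j,y)$ and $(j,y')$ in the same bin *conflict* if $\omega(y,y')=1$. Let $\ell=\lceil1000\sqrt d\rceil$. Reject if there are at least $\ell$ nonblank observations, and the first $\ell$ of them contain no conflict and at most $3\ell/8$ copies of $\star$.

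Under an alternative there are no conflicts. Since $n\theta\ge2\ell$, the other two requirements fail with probability at most $e^{-\ell/4}+e^{-\ell/288}<1/4$.

Under a constant null, let $Q$ be the law of a nonblank observation. If $Q(\star)\ge5/12$, Hoeffding's inequality bounds the rejection probability by $e^{-\ell/288}$. Otherwise the references $A_{j,S}$ have total weight at least $1/6$. Except with probability $e^{-\ell/72}$, they supply at least $\ell/12$ of the first $\ell$ nonblank observations. This is enough for ten groups of size $g=\lceil2\sqrt d\rceil+1$.

The probability of drawing distinct bins is largest for the uniform distribution, by Maclaurin's inequality. Each group therefore repeats a bin with probability at least $1-e^{-g(g-1)/(2d)}\ge1-e^{-2}$. Given the references, such a pair $y,y'$ is independent and uniform on subspaces $S,S'$. As $\dim S'^\perp\le r-1$, we have $\mathbb P(y\in S'^\perp)\le1/4$. Outside that event, $\omega(y,y')$ is a fair bit. Each group thus contains a conflict with probability at least $\frac38(1-e^{-2})>0.3$, independently of the others. The rejection probability is at most $e^{-\ell/72}+0.7^{10}<1/4$.

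**Step 4: A drift that imitates the alternatives.** Draw $V_1,\dots,V_d$ independently and uniformly, and then draw an i.i.d. stream from the corresponding alternative. Let $T_j$ be the span of the vectors seen so far in bin $j$, and let $k_j=\dim T_j$. Given the past, $V_j$ is uniform among the Lagrangians containing $T_j$.

If $k_j<r$, these correspond to the Lagrangians of $T_j^\perp/T_j$, whose symplectic group is transitive on nonzero vectors. The next vector in bin $j$ therefore has mass $2^{-r}$ at each point of $T_j$, and its remaining mass is spread uniformly over $T_j^\perp\setminus T_j$. Its law is

$$a_j\,\mathrm{Unif}(T_j^\perp)+(1-a_j)\,\mathrm{Unif}(T_j),\qquad a_j=\frac1{1+2^{k_j-r}}\ge\frac23,$$

and $\dim T_j^\perp\ge r+1$. If $k_j=r$, the law has the same form with $a_j=0$.

Suppose at most $dr/4$ nonblank observations have occurred. Then at most $d/4$ bins have $k_j=r$, so $d^{-1}\sum_ja_j\ge1/2$. In the law of the next nonblank observation, the terms $\mathrm{Unif}(T_j)$ thus have total mass at most $1/3$. Pairing them with an equal mass of $\star$ expresses them through the references $B_x$. What remains is a nonnegative combination of $\delta_\star$ and the $A_{j,T_j^\perp}$. Hence the conditional law of the next observation belongs to the null.

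Let $\zeta$ be the first time the number of nonblank observations exceeds $dr/4$. Up to and including time $\zeta$, the stream follows a drift. Every drift-valid $\tau$ therefore has $\mathbb P(\tau\le\zeta)\le\alpha\le1/2$. Markov's inequality gives $\mathbb P\{\zeta\le dr/(16\theta)\}\le1/4$. Consequently,

$$\max_V\mathbb E_V\tau\ge\frac{dr}{64\theta}=\frac{nr\sqrt d}{64c_1}. \tag{10}$$

**Step 5: Choice of parameters.** Let $n\ge c_1$ and $d_n=\lfloor n^2/c_1^2\rfloor$.

If $6\le K\le16n^2$, take $r=1$ and $d=\min\{\lfloor(K-1)/5\rfloor,d_n\}$. There are at most $K$ references, and $d$ is at least a constant multiple of $K$. The bound in equation 10 is then of order $n\sqrt K\ge\Psi$.

If $K>16n^2$, take $d=d_n$ and $r=\lfloor\log_4\{(K-1)/n^2\}\rfloor\ge2$. The span of the null has dimension at most $K$, so a basis chosen from the null puts it in the form of Section 2. The bound in equation 10 is of order $n^2\log(K/n^2)$, which is the order of $\Psi$. □

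### A.6 PROOF OF THEOREM 4

Fix the references and a drift, and let $N=mn$. Generate the data by preparing an independent i.i.d. sequence from each reference of each stream. At each time, draw the labels from the current weights, and read the next unused entries of the selected sequences.

Let $\psi$ be the probability, over the shuffles, that $Z_m\ge1/2$. It is a nonnegative function of the data, symmetric within each stream. For an array $c=(c_{lk})$ of label counts with $\sum_kc_{lk}=N$, let $\psi_c$ be its value on the first $c_{lk}$ entries of the prepared sequences. Whatever the drift does, $\psi\le\sum_c\psi_c$.

Now suppose each stream has constant weights, drawn uniformly from its simplex. The counts are then uniform over their

$$B_N=\prod_l\binom{N+K_l-1}{K_l-1}$$

possible values. Given counts $c$, the expectation of $\psi$ is $\mathbb E\psi_c$. For any constant weights, the shuffled blocks are i.i.d., so Hoeffding's inequality gives $\mathbb P(Z_m\ge1/2)\le e^{-m/8}$. Hence $\sum_c\mathbb E\psi_c\le B_Ne^{-m/8}$.

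Use $\binom{N+k}kx^k(1-x)^N\le1$ with $x=1/(32Ln)$, together with $(1-x)^{-1}\le e^{2x}$. This gives $B_N\le(32Ln)^Ke^{m/16}$. Under the drift, therefore,

$$\mathbb P(\tau<\infty)\le(32Ln)^K\sum_{m\ge m_0}e^{-m/16}\le17(32Ln)^Ke^{-m_0/16}\le\alpha .$$

Under a detected alternative, $\mathbb P(Z_m<1/2)\le e^{-m/8}$. Thus $\mathbb E\tau/n\le m_0+\sum_{m\ge m_0}e^{-m/8}\le m_0+1$. □

### A.7 PROOF OF THEOREM 5

The upper bound is Theorem 4 with $L=1$. Equation 9 gives the term $n\log(1/\alpha)$ of the lower bound and settles $K\le2$. Assume $K\ge3$.

**Step 1: The construction.** Set

$$d=\lfloor K/3\rfloor,\qquad\rho=\frac1{10d},\qquad\eta=\frac{200}n,\qquad N=\Big\lfloor\frac{nd}{1600}\Big\rfloor .$$

Take $C_0$ large enough that $\eta\le1/2$ and $N\ge1$. Increasing $C_0$ also makes $n\rho/\log(2d)$ as large as we wish. Let $q$ be a prime with $q\ge10^6(n+N^2)$.

An observation is one of three things: a blank $\circ$, a *point* $(j,x,y)\in[d]\times\mathbb F_q^2$ in cell $j$, or a *key*, which is a polynomial over $\mathbb F_q$ of degree less than $N$. Write $U_j=\delta_j\otimes\mathrm{Unif}(\mathbb F_q^2)$. The single alternative is

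$$P=\eta\,\mathrm{Unif}(\text{keys})+\rho\sum_{j=1}^dU_j+(0.9-\eta)\delta_\circ .$$

For any array of keys $f=(f_{i,a})$, with $i\in[d]$ and $a\in\{0,1\}$, define

$$G_i=\frac\eta2\big(\delta_{f_{i,0}}+\delta_{f_{i,1}}\big)+\rho\sum_{j\ge i}U_j+(0.9-\eta)\delta_\circ,$$

$$H_{i,a}=\delta_i\otimes\mathrm{Unif}\{(x,f_{i,a}(x)):x\in\mathbb F_q\}.$$

The measure $G_i$ has mass $1-(i-1)\rho\in[0.9,1]$. The references are the normalized $G_i$ and the $H_{i,a}$, so there are $3d\le K$ of them. The family $\mathfrak F$ consists of these tuples for all arrays $f$.

**Step 2: A batch test that detects $P$.** Reject if all of the following hold:

(a) Every cell contains at least $0.9n\rho$ points.

(b) There are at least $100$ keys, and the first $100$ are distinct.

(c) No observed point lies on the graph of any of those $100$ keys.

Under $P$, Chernoff and union bounds show that these conditions fail with total probability at most

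$$de^{-n\rho/200}+e^{-25}+\binom{100}2\frac1q+\frac{100n}q.$$

This is below $1/4$ for large $C_0$.

**Step 3: Validity for constant weights.** Fix $f$. Every mixture of the references has the form

$$Q=\sum_i\lambda_iG_i+\rho\sum_{i,a}\beta_{i,a}H_{i,a},\qquad\lambda_i,\beta_{i,a}\ge0 .$$

Let $\Lambda_i=\sum_{l\le i}\lambda_l$ and $\Lambda=\Lambda_d$. Since $Q$ has mass one, $\Lambda\le10/9$. Cell $i$ has probability $\rho(\Lambda_i+\beta_{i,0}+\beta_{i,1})$. If $\Lambda=0$, there are no keys and the test does not reject. Otherwise the successive keys have i.i.d. latent indices $(i,a)$, with probabilities $\lambda_i/(2\Lambda)$. There are three cases.

*Some cell has probability below $0.8\rho$.* By Chebyshev's inequality, (a) holds with probability at most $80/(n\rho)$. This is below $1/4$ for large $C_0$.

*Some $\lambda_i\ge\Lambda/10$.* A particular key then has probability at least $1/20$ at each key draw. So (b) holds with probability at most $\mathbb P\{\mathrm{Bin}(100,1/20)\le1\}<0.04$.

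*Neither holds.* The indices with $\Lambda_i\le\Lambda/2$ carry a total $\lambda$-weight of at least $0.4\Lambda$, because every $\lambda_i<\Lambda/10$. For each such index,

$$\beta_{i,0}+\beta_{i,1}\ge0.8-5/9>0.2 .$$

Call $(i,a)$ *exposed* if $\beta_{i,a}\ge0.1$. Each key draw is then exposed with probability at least $0.2$. Except with probability $2de^{-n\rho/10}$, every exposed $H_{i,a}$ contributes a point to the sample. On that event, an exposed key among the first $100$ violates (c). The rejection probability is at most $0.8^{100}+2de^{-n\rho/10}<1/4$.

The test of Step 2 is therefore a batch test for the whole family $\mathfrak F$.

**Step 4: A drift that imitates $P$.** Given $f$, the drift starts in stage $1$. In stage $i$, having chosen bits $b_1,\dots,b_{i-1}$, it samples from

$$G_i+\rho\sum_{j<i}H_{j,b_j}. \tag{11}$$

This measure has mass one, so it is a mixture of the references. When a key $f_{i,a}$ appears, the drift sets $b_i=1-a$ and moves to stage $i+1$. If $f_{i,0}=f_{i,1}$, both choices of $b_i$ give the same law, so the rule depends only on the observations. After stage $d$, the drift uses $G_1$ forever.

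Now draw the $2d$ polynomials independently and uniformly, and let $\overline{\mathbb P}$ be the resulting law of $(Y_1,\dots,Y_N)$. Let $\mathcal G$ be the event that fewer than $d$ keys appear and that the observed points have distinct $x$-coordinates. We claim that $\overline{\mathbb P}$ and $P^N$ agree on $\mathcal G$.

In every stage, equation 11 gives probability $\eta$ to the keys and probability $\rho$ to each cell, with a uniform $x$-coordinate. Until the $d$th key, the types of the observations, their cells and their $x$-coordinates thus have the same law as under $P$. This pattern, together with the fair bits $a$ that select the keys, is independent of $f$.

Condition on the bits and on a pattern in $\mathcal G$. The observed keys are distinct entries of the array $f$, and none of these entries ever generates a point. Each observed $y$-coordinate is either a fresh uniform variable or a value of an unobserved entry of $f$. A uniform polynomial of degree less than $N$ takes independent uniform values at any $N$ distinct arguments. Hence all observed keys and $y$-coordinates are independent and uniform, as under $P$. This proves the claim.

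**Step 5: Conclusion.** Markov's inequality and a union bound give

$$P^N(\mathcal G^c)\le N\eta/d+N^2/q\le1/4.$$

Let $\tau$ be drift-valid for every member of $\mathfrak F$. Averaging over $f$ gives $\overline{\mathbb P}(\tau\le N)\le\alpha\le1/2$. By Step 4, $\mathbb P_P(\tau\le N)\le3/4$. Since $d\ge K/5$,

$$\mathbb E_P\tau\ge\frac{N+1}4\ge\frac{nd}{6400}\ge\frac{nK}{32000}.\qquad\square$$
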